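# Computational Universality of Reach-Avoid Probabilities and a Single Uniformly Elliptic Polynomial SDE with an Undecidable Reach-Avoid Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the limits of infinite-horizon reach-avoid verification for stochastic differential equations (SDEs) with nondegenerate noise. On bounded smooth domains, polynomial barrier functions are known to certify every lower bound that holds strictly. We show that, even for one fixed system, no algorithmically checkable certificate can also cover all the bounds that hold with equality. We first prove a universality theorem. For every computable sequence $p_0,p_1,\ldots$ of integer polynomials in $d$ variables, there is a polynomial SDE with rational coefficients, uniformly elliptic between two concentric spheres, whose reach-avoid probability equals $\frac12+\sum_j\lambda_jp_j$ on an explicit family of initial states. The weights $\lambda_j$ are computable positive rationals determined by the construction. We then obtain one such SDE for which the set of rational initial states with reach-avoid probability at least $\frac12$ is undecidable, and in fact $\Pi_1$-complete. For this system, feasibility of the sum-of-squares (SOS) barrier hierarchy is undecidable, and neither the degree nor the discount factor it needs has a computable bound in terms of the initial state. The constructed systems have state-dependent noise and large dimension. Two examples illustrate the results.

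## I. Introduction

SDEs are a standard model for safety-critical systems under random disturbances. A typical requirement is that the system reach a target before leaving a safe region, with at least a prescribed probability. The initial states that meet this requirement form the reach-avoid set [3]. Barrier functions prove membership in this set through inequalities that a computer can check [2], [3].

Xue [1] recently proved a converse theorem for this method. If the noise is uniformly elliptic, the domain is bounded and smooth, and the probability strictly exceeds the threshold, then a polynomial barrier function exists. For polynomial systems, an SOS program finds one at some finite degree. Two questions remain. Can a richer certificate remove the strictness assumption? Can the degree be bounded in advance?

There are good reasons to expect positive answers, at least for a fixed system. The usual undecidability proofs for continuous dynamics store a computation in unbounded coordinates or in the fine digits of the state. A bounded domain excludes the first option, and nondegenerate noise destroys the second. Moreover, for polynomial coefficients and spherical boundaries, the reach-avoid probability is analytic up to the boundary. The reach-avoid set is then a superlevel set of a single analytic function on a compact domain.

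In this paper, we show that both answers are nevertheless negative. The reach-avoid probability can carry out an arbitrary computation, with the memory stored in the exponents of a power series.

Our main contributions are as follows. In each of them, the safe and target sets are concentric balls, and the SDE has rational polynomial coefficients and is uniformly elliptic between the two spheres.

1. We show that every computable sequence of integer polynomials occurs, up to computable positive rational weights, as the sequence of terms of a reach-avoid probability on an explicit family of initial states (Theorem 1).
2. We construct a single SDE whose reach-avoid set at threshold $\frac12$ has an undecidable set of rational points (Theorem 2). The only input is the initial state.
3. For that SDE, we prove that no checkable condition is both sufficient and necessary, and that the barrier hierarchy of [1] has no computable bound on its degree or discount factor (Theorem 3).

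These results concern exact thresholds. The probabilities can still be approximated to any accuracy. The construction uses state-dependent noise, and we do not try to reduce its dimension.

### Related Work

Besides [1], converse theorems for SDEs have been obtained for finite-horizon safety [4], almost-sure reachability [5], and almost-sure temporal specifications [6]. The certificates in [5], [6] range over general classes of functions, so their completeness does not give a decision procedure.

Deterministic systems can simulate Turing machines [7], [8], and reachability is undecidable for stochastic hybrid systems with guards and resets [9]. In the other direction, robustness to perturbations can make verification decidable [10], and noise can make invariant measures computable [11]. Our results are consistent with [10], [11], since they concern exact comparison with a threshold.

The closest earlier work lies in analysis. Denef and Lipshitz [12] proved that the existence of power series solutions of partial differential equations is undecidable. Here the boundary value problem is well posed, and the question concerns a value of its unique solution. Buser and Scarpellini [13] encoded recursively enumerable sets in the Fourier coefficients of analytic functions generated by multiplication, integration, and ordinary differential equations (ODEs). We share their idea of extracting arithmetic from the coefficients of such functions, but we must obtain the function from one scalar linear elliptic equation with boundary values $0$ and $1$. We know of no published universality theorem, or single-system undecidability theorem, in this setting.

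Several tools are borrowed. The simulation of zero tests from one exact multiplication is due to Czerwiński, Lasota, Lazić, Leroux, and Mazowiecki [14]. We represent tokens by monomials as in Doi [15], and we linearize a quadratic equation by Hopf's exponential generating function [16]. The interpolation series in Sections IV and V follow the method of Weierstrass and Stäckel [17].

**Notations.** The Euclidean norm is $\|\cdot\|$, the conjugate transpose of $\boldsymbol z$ is $\boldsymbol z^*$, and a form is a homogeneous polynomial. For $\boldsymbol\xi=(\xi_1,\xi_2)$ and $a\in\mathbb Z$, we put
$$
\boldsymbol\xi^{[a]}:=\xi_1^{a(a+1)/2}\,\xi_2^{a(a-1)/2},
$$
and we call these monomials *balanced*. The two exponents have difference $a$ and sum $a^2$. A set is $\Sigma_1$-complete if it is recursively enumerable (r.e.) and every r.e. set reduces to it by a computable map. It is $\Pi_1$-complete if its complement is $\Sigma_1$-complete.

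Section II states the problem. Section III proves the universality theorem, and Section IV derives its consequences for verification. Section V gives examples, and Section VI concludes.

## II. Preliminaries

We consider the SDE
$$
d\boldsymbol X(t)=\boldsymbol b(\boldsymbol X(t))\,dt+\boldsymbol\sigma(\boldsymbol X(t))\,d\boldsymbol W(t) \tag{1}
$$
in $\mathbb R^n$, where $\boldsymbol W$ is a standard Wiener process of finite dimension. Its generator is
$$
\mathcal Lv=\boldsymbol b^\top\nabla v+\tfrac12\operatorname{tr}(\boldsymbol\sigma\boldsymbol\sigma^\top\nabla^2v).
$$
Throughout, the safe set, target set, and continuation set are
$$
\mathcal X=\{\|\boldsymbol x\|<2\},\qquad \mathcal X_r=\{\|\boldsymbol x\|\le\tfrac12\},\qquad \mathcal D=\mathcal X\setminus\mathcal X_r .
$$

**Assumption 1.** The entries of $\boldsymbol b$ and $\boldsymbol\sigma$ belong to $\mathbb Q[\boldsymbol x]$, and $\boldsymbol\sigma\boldsymbol\sigma^\top$ is positive definite on $\overline{\mathcal D}$.

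With a single initial state, this setting satisfies all the assumptions of [1]. Let $\tau_r$ be the hitting time of $\mathcal X_r$, let $\tau_{\mathcal X}$ be the exit time from $\mathcal X$, and define
$$
\mathbb P_{\rm RA}(\boldsymbol x):=\mathbb P_{\boldsymbol x}(\tau_r<\tau_{\mathcal X}),\qquad
v_\alpha(\boldsymbol x):=\mathbb E_{\boldsymbol x}\big[e^{-\alpha\tau_r}\mathbf 1_{\{\tau_r<\tau_{\mathcal X}\}}\big].
$$
By uniform ellipticity, the process leaves $\mathcal D$ almost surely. Itô's formula therefore shows that a function $U$, smooth near $\overline{\mathcal D}$, equals $\mathbb P_{\rm RA}$ on $\mathcal D$ whenever
$$
\mathcal LU=0\ \text{ in }\mathcal D,\qquad U=1\ \text{ on }\partial\mathcal X_r,\qquad U=0\ \text{ on }\partial\mathcal X. \tag{2}
$$

**Problem 1 (Reach-avoid verification for a fixed system).** Fix the system (1) and a threshold $\epsilon\in(0,1)$. Given $\boldsymbol x_0\in\mathcal D\cap\mathbb Q^n$, decide whether $\mathbb P_{\rm RA}(\boldsymbol x_0)\ge\epsilon$.

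The barrier-like condition of [1] asks for $v\in\mathbb R[\boldsymbol x]$, $\alpha>0$, and $\beta\ge0$ such that
$$
\begin{cases}
v(\boldsymbol x_0)\ge\epsilon+\frac\beta\alpha(\epsilon-1),\\
\mathcal Lv-\alpha v\ge\beta&\text{on }\overline{\mathcal D},\\
v\le1&\text{on }\partial\mathcal X_r,\\
\alpha v+\beta\le0&\text{on }\partial\mathcal X.
\end{cases} \tag{3}
$$

**Proposition 1** ([1, Lemma 1 and Theorems 1, 3, 4]). Under Assumption 1, $v_\alpha$ is continuous on $\mathcal D$ for every $\alpha>0$. Every solution of the SOS program of [1] satisfies (3). If $\mathbb P_{\rm RA}(\boldsymbol x_0)>\epsilon$, this program is feasible at some finite degree for some $\alpha>0$.

To discuss all possible conditions at once, we define a *certificate scheme* to be an algorithm that accepts or rejects pairs consisting of a rational state $\boldsymbol x_0$ and a finite word. The scheme is *sufficient* if acceptance implies $\mathbb P_{\rm RA}(\boldsymbol x_0)\ge\epsilon$. It is *necessary* if every rational state satisfying this inequality is accepted with some word. The word may describe, for example, a semialgebraic barrier function or a formal proof.

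## III. Universality of Reach-Avoid Probabilities

In this section, we fix a computable sequence $p_0,p_1,\ldots\in\mathbb Z[\boldsymbol u]$, where $\boldsymbol u=(u_1,\ldots,u_d)$. Put $\rho=1/(d+2)$. For $\boldsymbol u\in[-1,1]^d$ and $n\ge d+6$, define the set of initial states
$$
\mathcal S_{\boldsymbol u}:=\{\boldsymbol x=(\rho,\rho,\rho\boldsymbol u,\boldsymbol 0,\boldsymbol x')\in\mathbb R^n\mid \boldsymbol x'\in\mathbb R^4,\ \|\boldsymbol x\|=1\}.
$$
If $\boldsymbol u$ is rational, Lagrange's four-square theorem gives a rational point of $\mathcal S_{\boldsymbol u}$, which can be found by search.

The construction has four steps:

- A differential operator enumerates correct and incorrect runs of a program that computes the $p_j$. The correct runs are exactly those marked by balanced monomials.
- The generating series of the balanced monomials, a theta function, is obtained from a quadratic ODE.
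- Pairing the two series removes the incorrect runs. The result is expressed through one linear holomorphic equation.
- This equation is converted into the Dirichlet problem (2).

### A. Encoding the Computation

**Lemma 1.** There are finitely many variables $\boldsymbol s=(s_0,s_1,\ldots)$ and an operator
$$
B_1=B_{10}+\zeta_1B_{11}+\zeta_2B_{12}
$$
with the following properties. Each $B_{1i}$ is a differential operator in $\boldsymbol s$ whose coefficients lie in $\mathbb Z[\boldsymbol u,\boldsymbol s]$ and have degree at most two. The order of $B_{10}$ is at most two, and the orders of $B_{11}$ and $B_{12}$ are at most one. In the formal series $(e^{tB_1}s_0)|_{\boldsymbol s=\boldsymbol 0}$, the terms whose monomial in $\boldsymbol\zeta$ is balanced sum to
$$
\sum_{j\ge0}\omega_j\,t^{L_j}\,\boldsymbol\zeta^{[a_j]}\,p_j(\boldsymbol u). \tag{4}
$$
Here the rationals $\omega_j>0$ and the positive integers $L_0<L_1<\cdots$ and $a_0\le a_1\le\cdots$ are computable from $j$.

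*Proof.* **1. The program.** We use a deterministic program with finitely many counters, all initially zero. It has increment instructions, and instructions of the form "if $c=0$, go to $l$; otherwise decrement $c$ and go to $l'$."

It also has a register $(r_0,r_1,r_2)\in\mathbb Z[\boldsymbol u]^3$, initially $(1,0,0)$, which it never reads. An instruction may replace the register by any of
$$
(r_0,r_0,r_2),\qquad(r_0,u_ir_1,r_2),\qquad(r_0,r_1,r_2\pm r_1),\qquad(r_0,r_1,0).
$$
These linear maps suffice to build any integer polynomial in $r_2$. Finally, there is an instruction *report*, which changes neither the counters nor the register.

Counter machines compute all computable functions [18]. Hence some such program runs forever and has $r_2=p_j$ at report number $j=0,1,\ldots$. Before every increment, we insert a test of an extra counter that is always zero. Then no counter ever exceeds the number of zero branches taken so far.

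**2. Removing the zero tests.** We build a finite directed graph together with finitely many places that hold tokens. Each edge performs at most one action. It adds a token to a place, removes a token from a nonempty place, prints $\zeta_1$ or $\zeta_2$, or applies a register map. A run starts at the initial vertex with empty places. It is *accepting* if it ends at the final vertex with empty places.

There are two places $c,c'$ for each counter $c$, and one budget place. The graph has three stages.

1. For a freely chosen $\ell\ge0$, it puts $\ell$ tokens on the budget place and $a:=4\ell+1$ tokens on each $c'$, and it prints $\zeta_1^a$.
2. It follows the program. An increment moves a token from $c'$ to $c$, and a decrement moves one back. At a test, either branch may be chosen. The zero branch removes one budget token, moves any number of tokens from $c'$ to $c$, and then moves any number from $c$ to $c'$. Each move in a zero branch prints $\zeta_1\zeta_2$. At a report, the run either continues or passes to Stage 3.
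3. It removes any number of tokens from each of the places $c,c'$, in a fixed order, and goes to the final vertex.

Each repetition is implemented by a cycle, and consecutive cycles are separated by an edge with no action. A run is therefore determined by the choices just listed.

An accepting run takes exactly $\ell$ zero branches and prints $\zeta_1^{a+m}\zeta_2^m$, where $m$ is the number of moves in these branches. This monomial is balanced if and only if
$$
m=a(a-1)/2=2a\ell .
$$
During Stage 2, the places $c$ and $c'$ together hold $a$ tokens between moves. A zero branch thus makes at most $2a$ moves. Equality holds exactly when $c$ is empty on entry and both transfers move all $a$ tokens, in which case $c$ and $c'$ are restored.

A balanced accepting run therefore follows the true computation up to some report. Conversely, report $j$ gives exactly one balanced accepting run. Indeed, $\ell$ must equal the number of zero branches before that report, and no increment is blocked because the counters stay below $a$. As $j$ increases, $a$ does not decrease and the length of the run strictly increases.

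**3. The operator.** Let $\boldsymbol s$ consist of one variable for each place and three variables $s_{l,0},s_{l,1},s_{l,2}$ for each vertex $l$. We represent a configuration at $l$ by the product of three factors: $\sum_ir_is_{l,i}$, the printed monomial, and the monomial in the place variables whose exponents are the token counts. The initial configuration is a single variable, which we call $s_0$.

An edge from $l$ to $l'$ contributes the operator
$$
O\sum_{i,i'}R_{i'i}(\boldsymbol u)\,s_{l',i'}\,\partial_{s_{l,i}} .
$$
Here $R$ is the register map of the edge, or the identity if it has none. The factor $O$ is multiplication by a place variable, differentiation in a place variable, multiplication by $\zeta_1$ or $\zeta_2$, or $1$, according to the action. Differentiation removes a token and multiplies by the previous token count, so it gives zero on an empty place.

Let $B_1$ be the sum of these operators and $\partial_{s_{l_f,2}}$, where $l_f$ is the final vertex. After we set $\boldsymbol s=\boldsymbol 0$, only accepting runs contribute to $e^{tB_1}s_0$. A run with $L-1$ edges contributes $t^L/L!$ times a positive integer, its printed monomial, and its final value of $r_2$. This gives (4), and all the data are computed by simulating the program. ∎

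### B. A Quadratic Equation for the Theta Function

We next express the balanced monomials through an ODE in a form suitable for linearization.

**Lemma 2.** There exist an integer $\nu\ge1$, a finite vector $\boldsymbol Z$ with entries in $t\,\mathbb Q[\boldsymbol\xi][[t]]$, a rational matrix $\boldsymbol M$ with $\boldsymbol M+\boldsymbol M^\top\succ0$, a rational vector $\boldsymbol e$, and a polynomial map $\boldsymbol H$ over $\mathbb Q$ of total degree at most two, such that
$$
t\boldsymbol Z'+\boldsymbol M\boldsymbol Z=t\boldsymbol H(\boldsymbol\xi,\boldsymbol Z),\qquad
\boldsymbol e^\top\boldsymbol Z=\sum_{a\in\mathbb Z}t^{\nu(a^2+1)}\boldsymbol\xi^{[a]} . \tag{5}
$$

*Proof.* By Lemma 7 in the Appendix, there is a vector $\boldsymbol F$ over $\mathbb Q[\boldsymbol\xi][[q]]$ with
$$
q\boldsymbol F'=\boldsymbol G(\boldsymbol F),\qquad F_1=\sum_{a\in\mathbb Z}q^{a^2}\boldsymbol\xi^{[a]},
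$$
where $\boldsymbol G$ is a polynomial map over $\mathbb Q$ and $\boldsymbol F(0)$ is a rational vector. Let $\boldsymbol J$ be the Jacobian of $\boldsymbol G$ at $\boldsymbol F(0)$. Choose an integer $K\ge1$ such that $K\boldsymbol I-\boldsymbol J$ has positive definite symmetric part.

Write $\boldsymbol F=\boldsymbol T+q^K\boldsymbol U$, where $\boldsymbol T$ is the Taylor polynomial of degree $K$ in $q$. Then $\boldsymbol U(0)=\boldsymbol 0$. Modulo $q^{K+1}$, and with $\boldsymbol U$ treated as an indeterminate,
$$
\boldsymbol G(\boldsymbol T)\equiv q\boldsymbol T',\qquad
\boldsymbol G(\boldsymbol T+q^K\boldsymbol U)\equiv\boldsymbol G(\boldsymbol T)+q^K\boldsymbol J\boldsymbol U .
$$
Dividing the equation for $\boldsymbol F$ by $q^K$ therefore gives
$$
q\boldsymbol U'+(K\boldsymbol I-\boldsymbol J)\boldsymbol U=q\boldsymbol H_0(q,\boldsymbol\xi,\boldsymbol U)
$$
for a polynomial map $\boldsymbol H_0$ over $\mathbb Q$.

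Choose $\nu$ larger than the degrees of $\boldsymbol H_0$ and $\boldsymbol T$ in $\boldsymbol\xi$, and set $\boldsymbol Y=(t,\,t\boldsymbol\xi,\,\boldsymbol U(t^\nu))$. Then $t^{\nu-1}\boldsymbol H_0(t^\nu,\boldsymbol\xi,\boldsymbol U)$ is a polynomial in $\boldsymbol Y$, and
$$
t\boldsymbol Y'+\boldsymbol M_0\boldsymbol Y=t\,\big(2,\ 2\boldsymbol\xi,\ \nu t^{\nu-1}\boldsymbol H_0\big),\qquad
\boldsymbol M_0=\operatorname{diag}\big(\boldsymbol I_3,\ \nu(K\boldsymbol I-\boldsymbol J)\big).
$$
Also, $t^\nu F_1(t^\nu)$ is a polynomial in $\boldsymbol Y$ with no constant term. Let $r\ge1$ bound the degrees of these polynomials in $\boldsymbol Y$, and put
$$
\boldsymbol Z=(\boldsymbol Y,\boldsymbol Y^{\otimes2},\ldots,\boldsymbol Y^{\otimes r}).
$$

The product rule gives the first equation of (5). The diagonal blocks of $\boldsymbol M$ are Kronecker sums of copies of $\boldsymbol M_0$, so they have positive definite symmetric parts. Each term of $\boldsymbol H$ is a monomial in $\boldsymbol Y$ of degree less than $r$, multiplied by an affine function of $(\boldsymbol\xi,\boldsymbol Z)$. It therefore has degree at most two in $(\boldsymbol\xi,\boldsymbol Z)$. Finally, $t^\nu F_1(t^\nu)$ is linear in $\boldsymbol Z$. ∎

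### C. A Linear Holomorphic Equation

We now combine Lemmas 1 and 2. For $\boldsymbol z\in\mathbb C^k$, write $\partial_j=\partial/\partial z_j$, and let $E=\sum_jz_j\partial_j$ be the Euler operator.

**Lemma 3.** There exist $k\ge2$, an ordering of the real coordinates of $\mathbb C^k=\mathbb R^{2k}$, a rational matrix $\boldsymbol C$ with $\boldsymbol C+\boldsymbol C^\top\succeq2\boldsymbol I$, and a differential operator $B$ over $\mathbb Q[\boldsymbol z]$, of order at most two and homogeneous of degree eight, with the following property. Put
$$
\Lambda=\sum_{i,j}z_iC_{ij}\partial_j,\qquad P=(E+c)(\Lambda+2)-\delta B . \tag{6}
$$
For every rational $c\ge1$ and every sufficiently small rational $\delta>0$, there is a function $w$, holomorphic near the closed unit ball, such that:

1. $Pw$ is a form of degree six with rational coefficients, and $z_1\partial_1w=w$.
2. On $\mathcal S_{\boldsymbol u}$, we have $w=\sum_j\lambda_j'p_j(\boldsymbol u)$ for a computable sequence of positive rationals $\lambda'_j$. The series converges absolutely and uniformly on $[-1,1]^d$.
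3. $w$ can be evaluated to any prescribed accuracy on the closed unit ball.

*Proof.* **1. A linear recurrence.** Introduce variables $z_1,\eta$ and a vector of variables $\boldsymbol y$. Define
$$
\Psi=z_1\Big(\eta+\int_0^t\boldsymbol e^\top\boldsymbol Z\,dt\Big)\,e^{\boldsymbol y^\top\boldsymbol Z}\cdot\big(e^{tB_1}s_0\big).
$$
Since $\boldsymbol Z(0)=\boldsymbol 0$, this is a formal series in $t$ with polynomial coefficients. On $\Psi$, the operator $\partial_{\boldsymbol y}$ acts as multiplication by $\boldsymbol Z$. Hence (5) gives
$$
(t\partial_t+\boldsymbol y^\top\boldsymbol M\partial_{\boldsymbol y})\Psi
=t\Big(\boldsymbol y^\top\boldsymbol H(\boldsymbol\xi,\partial_{\boldsymbol y})+\partial_\eta\,\boldsymbol e^\top\partial_{\boldsymbol y}+B_1\Big)\Psi .
$$

Apply the Wick operator $\mathcal W=\exp(\partial_{\xi_1}\partial_{\zeta_1}+\partial_{\xi_2}\partial_{\zeta_2})$. It satisfies
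$$
\mathcal W\xi_i=(\xi_i+\partial_{\zeta_i})\mathcal W,\qquad \mathcal W\zeta_i=(\zeta_i+\partial_{\xi_i})\mathcal W .
$$
Write $\mathcal W\Psi=\sum_NW_Nt^N$, with $W_N$ a rational polynomial in $\boldsymbol v=(z_1,\boldsymbol u,\boldsymbol s,\boldsymbol\xi,\boldsymbol\zeta,\boldsymbol y,\eta)$. We obtain
$$
W_0=z_1\eta s_0,\qquad (N+\boldsymbol y^\top\boldsymbol M\partial_{\boldsymbol y})W_N=B_0W_{N-1}\quad(N\ge1). \tag{7}
$$
By Lemmas 1 and 2, the operator $B_0$ has order at most two and coefficients of degree at most three.

The operator on the left of (7) preserves degrees. It is invertible on polynomials, because the eigenvalues of $\boldsymbol M$ have positive real parts. Thus each $W_N$ is computable, and $\deg W_N\le3N+3$.

**2. The output.** At $\boldsymbol\xi=\boldsymbol\zeta=\boldsymbol 0$, the polynomial $\mathcal W(\xi_1^{i_1}\xi_2^{i_2}\zeta_1^{j_1}\zeta_2^{j_2})$ equals $i_1!\,i_2!$ if $(i_1,i_2)=(j_1,j_2)$, and it vanishes otherwise. By (4) and (5), setting $\boldsymbol s,\boldsymbol\xi,\boldsymbol\zeta,\boldsymbol y,\eta$ to zero in $\mathcal W\Psi$ leaves
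$$
z_1\sum_{j\ge0}\omega_j'\,t^{N_j}p_j(\boldsymbol u),\qquad N_j=L_j+\nu(a_j^2+1)+1. \tag{8}
$$
The $\omega_j'$ are computable positive rationals, and the $N_j$ strictly increase.

**3. Homogenization.** Add a variable $z_2$ and two further complex variables on which nothing will depend. Together with $\boldsymbol v$, these form $\boldsymbol z\in\mathbb C^k$. Order the real coordinates so that the real parts of $z_1,z_2,\boldsymbol u$ come first and the four unused real coordinates come last.

For $N\ge1$, we have $3N+3\le8N-2$, so
$$
w_N:=z_2^{8N-2}\,W_N(\boldsymbol v/z_2)
$$
is a form of degree $8N-2$. Obtain $B$ from $8B_0$ by multiplying each term $\boldsymbol v^{\boldsymbol i}\partial_{\boldsymbol v}^{\boldsymbol j}$ by $z_2^{8-|\boldsymbol i|+|\boldsymbol j|}$. Put $\Lambda=E+8\boldsymbol y^\top\boldsymbol M\partial_{\boldsymbol y}$, which has the form required in (6). Then (7) becomes
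$$
(\Lambda+2)w_N=Bw_{N-1}\qquad(N\ge2). \tag{9}
$$

**4. Summation.** Let $\|\cdot\|_\infty$ denote the supremum on the complex unit ball. Equation (9) implies
$$
w_N=\int_0^\infty e^{-8Nt}\,(Bw_{N-1})\big|_{\boldsymbol y\mapsto e^{-8t\boldsymbol M^\top}\boldsymbol y}\;dt .
$$
The substitution maps the ball into itself, so $\|w_N\|_\infty\le\|Bw_{N-1}\|_\infty/(8N)$. For a form $f$ of degree $m\ge1$, Cauchy's estimate with radius $1/m$ gives $\|\partial_jf\|_\infty\le em\|f\|_\infty$. Since $B$ has order at most two, there is a constant $C_0$ with
$$
\|w_N\|_\infty\le C_0N\|w_{N-1}\|_\infty .
$$

Define
$$
\gamma_1=1,\qquad\gamma_N=\frac{\delta\,\gamma_{N-1}}{8N-2+c},\qquad w=\sum_{N\ge1}\gamma_Nw_N .
$$
Then $\|\gamma_Nw_N\|_\infty\le(\delta C_0)^{N-1}\|w_1\|_\infty$. For $\delta C_0<1$, the series converges on a ball of radius greater than one, and the geometric tail bound proves assertion 3.

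By (9), the series for $Pw$ telescopes to $(6+c)(\Lambda+2)w_1$. Every $w_N$ is homogeneous of degree one in $z_1$, so assertion 1 holds. Assertion 2 follows from (8), with $\lambda_j'=\gamma_{N_j}\rho^{8N_j-2}\omega_j'$. ∎

The factor $E+c$ in (6) has two roles. It makes the series converge, and it allows $P$ to be realized by an elliptic operator, as we show next. Its only effect on (8) is to multiply the terms by positive rationals.

### D. Realization by a Diffusion

Let $n=2k$. For $\boldsymbol x\in\mathbb R^n\setminus\{\boldsymbol 0\}$, put
$$
\boldsymbol\theta=\frac{\boldsymbol x}{\|\boldsymbol x\|},\qquad R=\frac53\cdot\frac{1-\|\boldsymbol x\|^2}{1+\|\boldsymbol x\|^2}.
$$
Thus $R=1$ on $\partial\mathcal X_r$, $R=0$ on the unit sphere, and $R=-1$ on $\partial\mathcal X$. We work with the rings
$$
\mathcal A=\mathbb Q\big[\boldsymbol x,\ \|\boldsymbol x\|^{-2},\ (1+\|\boldsymbol x\|^2)^{-1}\big],\qquad
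\mathcal B=\mathbb Q[R,\ \theta_i\theta_j:1\le i,j\le n]\subset\mathcal A .
$$

To obtain a polynomial $\boldsymbol\sigma$, we must factor the diffusion matrix. In this subsection, a scalar or symmetric matrix is called *SOS* if it equals $\boldsymbol G\boldsymbol G^\top$ for some matrix $\boldsymbol G$ over $\mathcal A$. This property is preserved by sums, by congruences over $\mathcal A$, and by multiplication by SOS scalars. The following are SOS:

- positive semidefinite rational matrices, and the scalars $\|\boldsymbol x\|^{\pm2}$ and $(1+\|\boldsymbol x\|^2)^{\pm1}$;
- nonnegative rational quadratic forms in $\boldsymbol\theta$;
- $\boldsymbol r\boldsymbol r^\top=\sum_i(\theta_i\boldsymbol r)(\theta_i\boldsymbol r)^\top$, for any vector $\boldsymbol r$ of odd polynomials in $\mathbb Q[\boldsymbol\theta]$.

**Lemma 4.** If $\boldsymbol S$ is a symmetric matrix over $\mathcal B$, then $K\boldsymbol I+\boldsymbol S$ is SOS for all sufficiently large rational $K$. Consequently, for symmetric $\boldsymbol S_1,\ldots,\boldsymbol S_r$ over $\mathcal B$, the matrix $\boldsymbol I+\sum_{j=1}^r\delta^j\boldsymbol S_j$ is SOS for all sufficiently small rational $\delta>0$.

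*Proof.* Consider the elements $g\in\mathcal A$ for which $K+g$ and $K-g$ are both SOS for some positive integer $K$. They form a ring containing $\mathbb Q$, because
$$
KK'\pm gg'=\tfrac12\big[(K+g)(K'\pm g')+(K-g)(K'\mp g')\big].
$$
This ring contains $\mathcal B$, since $1\pm\theta_i\theta_j$ and $1\pm\frac35R$ are SOS.

The matrix $\boldsymbol S$ is a sum of terms $g\,\boldsymbol e\boldsymbol e^\top$, with $g\in\mathcal B$ and $\boldsymbol e\in\mathbb Q^n$. Both $(K+g)\boldsymbol e\boldsymbol e^\top$ and $K(\|\boldsymbol e\|^2\boldsymbol I-\boldsymbol e\boldsymbol e^\top)$ are SOS for large $K$. Adding them proves the first claim. For the second, apply the first to each $r^{-1}\boldsymbol I+\delta^j\boldsymbol S_j$. The same argument applies to matrices of any size. ∎

Holomorphic functions are annihilated by every operator $\partial_i\bar\partial_j$. The next lemma uses this freedom to add noise without disturbing the equation for $w$.

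**Lemma 5.** The constants $c,\delta$ in Lemma 3 can be chosen so that the following holds. There is a real operator
$$
A=\operatorname{tr}(\boldsymbol Q\nabla^2)+\boldsymbol q^\top\nabla
$$
along the unit sphere, and there are scalars $V,\psi$. The entries of $\boldsymbol Q,V,\psi$ are even polynomials in $\mathbb Q[\boldsymbol\theta]$, those of $\boldsymbol q$ are odd, and:

1. $Af$ depends only on the restriction of a smooth function $f$ to the sphere.
2. $\boldsymbol Q-\frac14\boldsymbol\Pi$ and $V-1$ are SOS, where $\boldsymbol\Pi=\boldsymbol I-\boldsymbol\theta\boldsymbol\theta^\top$.
3. The function $\omega=\operatorname{Re}w$ satisfies $(V-A)\omega=\psi$ on the sphere.

*Proof.* **1. The operator.** Write $P=\sum P_{ij}\partial_i\partial_j+\sum P_j\partial_j+P_0$, with $P_{ij}=P_{ji}$. The polynomials $P_{ij}$ and $P_0$ are even, and $P_1,\ldots,P_k$ are odd. Let $\boldsymbol e_1$ be the first coordinate vector. On $\|\boldsymbol z\|=1$, define
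$$
\begin{aligned}
\mu&=\sum_{i,j}P_{ij}\bar z_i\bar z_j,\qquad \boldsymbol S=-\bar\mu\,(P_{ij}),\qquad \boldsymbol g=-\boldsymbol S\bar{\boldsymbol z},\\
\boldsymbol f&=-\bar\mu\,(P_j)_{j=1}^k-\mathrm i\operatorname{Im}(\bar\mu P_0)\,z_1\boldsymbol e_1,\qquad
h=\frac{-\operatorname{Re}(\boldsymbol z^*\boldsymbol f)-|\mu|^2}{k-1},\\
\boldsymbol\Gamma&=\boldsymbol g\boldsymbol z^*+\boldsymbol z\boldsymbol g^*-|\mu|^2\boldsymbol z\boldsymbol z^*+h(\boldsymbol I-\boldsymbol z\boldsymbol z^*).
\end{aligned}
$$
Set
$$
A=\sum_{i,j}\big(S_{ij}\partial_i\partial_j+\bar S_{ij}\bar\partial_i\bar\partial_j+2\Gamma_{ij}\partial_i\bar\partial_j\big)+\sum_j\big(f_j\partial_j+\bar f_j\bar\partial_j\big).
$$
This operator is real because $\boldsymbol\Gamma$ is Hermitian. Its coefficients in real coordinates are rational polynomials with the stated parities.

Since $w$ is holomorphic and $z_1\partial_1w=w$,
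$$
Aw=-\bar\mu(Pw-P_0w)-\mathrm i\operatorname{Im}(\bar\mu P_0)\,w=\operatorname{Re}(\bar\mu P_0)\,w-\bar\mu\,Pw .
$$
Taking real parts proves assertion 3, with $V=\operatorname{Re}(\bar\mu P_0)$ and $\psi=\operatorname{Re}(\bar\mu\,Pw)$.

**2. Tangency.** As a real-linear map on $\mathbb C^k$, the second-order coefficient of $A$ is
$$
\boldsymbol Q\boldsymbol v=\tfrac12(\boldsymbol S\bar{\boldsymbol v}+\boldsymbol\Gamma\boldsymbol v).
$$
We have $\boldsymbol z^*\boldsymbol g=|\mu|^2$, and hence $\boldsymbol\Gamma\boldsymbol z=\boldsymbol g$ and $\operatorname{tr}\boldsymbol\Gamma=|\mu|^2+(k-1)h$. Therefore
$$
\boldsymbol Q\boldsymbol z=\boldsymbol 0,\qquad \boldsymbol Q(\mathrm i\boldsymbol z)=\mathrm i\boldsymbol g,\qquad
A\|\boldsymbol z\|^2=2\operatorname{tr}\boldsymbol\Gamma+2\operatorname{Re}(\boldsymbol z^*\boldsymbol f)=0 .
$$
By the product rule, $A$ annihilates on the sphere every smooth multiple of $\|\boldsymbol z\|^2-1$. This proves assertion 1.

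**3. Ellipticity.** Let $\boldsymbol t$ be the real unit vector corresponding to $\mathrm i\boldsymbol z$, and put $\boldsymbol\Pi'=\boldsymbol\Pi-\boldsymbol t\boldsymbol t^\top$. Separating the last term of $\boldsymbol\Gamma$ gives
$$
\boldsymbol Q=\boldsymbol Q_1+\tfrac h2\boldsymbol\Pi',\qquad \boldsymbol Q_1\boldsymbol\theta=\boldsymbol 0,\qquad \boldsymbol t^\top\boldsymbol Q_1\boldsymbol t=|\mu|^2 .
$$
With $\boldsymbol r=\boldsymbol\Pi'\boldsymbol Q_1\boldsymbol t$, completing the square yields
$$
\boldsymbol Q-\tfrac12\boldsymbol\Pi=(|\mu|^2-1)\boldsymbol t\boldsymbol t^\top+\tfrac12(\boldsymbol t+2\boldsymbol r)(\boldsymbol t+2\boldsymbol r)^\top+\boldsymbol\Pi'\Big(\boldsymbol Q_1-2\boldsymbol r\boldsymbol r^\top+\tfrac{h-1}2\boldsymbol I\Big)\boldsymbol\Pi'. \tag{10}
$$

First evaluate these coefficients at $\delta=0$. Then $\boldsymbol Q_1$ and $\boldsymbol r$ do not depend on $c$, and (6) gives
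$$
\mu=\boldsymbol z^\top\boldsymbol C\bar{\boldsymbol z},\qquad (k-1)h=c|\mu|^2+2\operatorname{Re}\mu,\qquad V=2c\operatorname{Re}\mu .
$$
Because $\boldsymbol C+\boldsymbol C^\top\succeq2\boldsymbol I$, the function $\operatorname{Re}\mu-1$ is a nonnegative rational quadratic form in $\boldsymbol\theta$. Hence
$$
|\mu|^2-1=(\operatorname{Re}\mu-1)^2+2(\operatorname{Re}\mu-1)+(\operatorname{Im}\mu)^2
$$
is SOS, and so are $h-c/(k-1)$ and $V-2$. By Lemma 4, we can fix $c$ so large that the right side of (10) is SOS.

For $\delta>0$, the changes in $\boldsymbol Q$ and $V$ are polynomials in $\delta$ over $\mathcal B$ with no constant term. Moreover, $\boldsymbol Q=\boldsymbol\Pi\boldsymbol Q\boldsymbol\Pi$ for every $\delta$. For small rational $\delta$, Lemma 4 absorbs these changes into $\frac14\boldsymbol\Pi$ and $1$, respectively. This proves assertion 2. ∎

It remains to replace the potential $V$ and the source $\psi$ by the boundary conditions (2). We do this with an explicit radial profile.

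**Theorem 1 (Universality).** For every computable sequence $p_0,p_1,\ldots\in\mathbb Z[u_1,\ldots,u_d]$, there exist a dimension $n\ge d+6$, an SDE (1) satisfying Assumption 1, and a computable sequence of positive rationals $\lambda_j$, such that
$$
\mathbb P_{\rm RA}(\boldsymbol x)=\frac12+\sum_{j\ge0}\lambda_j\,p_j(\boldsymbol u),\qquad\forall\boldsymbol u\in[-1,1]^d,\quad\forall\boldsymbol x\in\mathcal S_{\boldsymbol u}. \tag{11}
$$
The series converges absolutely and uniformly. Moreover, $\mathbb P_{\rm RA}$ can be computed to any prescribed accuracy at rational points of $\mathcal D$.

*Proof.* **1. An exact solution in the shell.** Take $A,V,\psi,\omega$ from Lemma 5, and regard $V,\psi,\omega$ as functions of $\boldsymbol\theta$. Define
$$
\widehat A=\|\boldsymbol x\|^2\operatorname{tr}\big(\boldsymbol Q(\boldsymbol\theta)\nabla^2\big)+\|\boldsymbol x\|\,\boldsymbol q(\boldsymbol\theta)^\top\nabla,\qquad
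\partial_R=\chi\,\boldsymbol x^\top\nabla,\qquad \chi=-\frac{3(1+\|\boldsymbol x\|^2)^2}{20\|\boldsymbol x\|^2}.
$$
By the parities in Lemma 5, both operators have coefficients in $\mathcal A$. By tangency and scaling, $\widehat A$ acts as $A$ in $\boldsymbol\theta$ and commutes with multiplication by functions of $R$. Direct differentiation gives $\partial_RR=1$ and $\partial_R\boldsymbol\theta=\boldsymbol 0$.

Put
$$
\varphi(R)=(1-R^2)(5-R^2),\qquad g(R)=\frac{5-R^2}{12}.
$$
Then $g\varphi''=-\varphi$ and $\varphi(\pm1)=0$. For a rational $\kappa>0$, define
$$
L=\widehat A+g\,(V+\kappa\psi\varphi')\,\partial_R^2+\kappa\psi\varphi\,\partial_R,\qquad
U=\tfrac12\big(1+R+\kappa\varphi\,\omega\big).
$$
The function $U$ equals $1$ on $\partial\mathcal X_r$ and $0$ on $\partial\mathcal X$. Furthermore,
$$
\begin{aligned}
2LU&=\kappa\varphi A\omega-\kappa\varphi\omega\,(V+\kappa\psi\varphi')+\kappa\psi\varphi\,(1+\kappa\varphi'\omega)\\
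&=\kappa\varphi\,(A\omega-V\omega+\psi)=0 .
\end{aligned}
$$

**2. Polynomial coefficients.** The matrix of second-order coefficients of $L$ is
$$
\|\boldsymbol x\|^2\boldsymbol Q+\chi^2g\,(V+\kappa\psi\varphi')\,\boldsymbol x\boldsymbol x^\top . \tag{12}
$$
The scalar $g$ is positive and SOS, since
$$
12g=\tfrac{20}9+\tfrac{25}9\big(1-\tfrac35R\big)\big(1+\tfrac35R\big).
$$
By Lemmas 4 and 5, we can fix $\kappa$ so small that $V+\kappa\psi\varphi'-\frac12$ is SOS. Then (12) is SOS. It is also positive definite for $\boldsymbol x\ne\boldsymbol 0$, because $\boldsymbol Q\succeq\frac14\boldsymbol\Pi$ controls the tangential directions and the second term controls the radial one. Hence
$$
L=\tfrac12\operatorname{tr}(\boldsymbol G\boldsymbol G^\top\nabla^2)+\widehat{\boldsymbol b}^\top\nabla
$$
with $\boldsymbol G$ and $\widehat{\boldsymbol b}$ over $\mathcal A$.

Let $\pi$ be a power of $\|\boldsymbol x\|^2(1+\|\boldsymbol x\|^2)$ that clears their denominators. Set $\boldsymbol\sigma=\pi\boldsymbol G$ and $\boldsymbol b=\pi^2\widehat{\boldsymbol b}$. This SDE satisfies Assumption 1 and has generator $\pi^2L$. By (2), $\mathbb P_{\rm RA}=U$.

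On the unit sphere, $R=0$ and $\varphi=5$. Lemma 3 therefore gives (11) with $\lambda_j=\frac52\kappa\lambda_j'$. The last assertion follows from the formula for $U$ and assertion 3 of Lemma 3. ∎

**Remark 1.** The constants $c,\delta,\kappa$ are finitely many rationals, fixed together with the system. The computability assertions do not require an algorithm for choosing them. The theorem does not allow the weights $\lambda_j$ to be prescribed.

## IV. Consequences for Barrier-like Conditions and SOS Programs

### A. A Single System with an Undecidable Reach-Avoid Set

A nonzero analytic function has only finitely many zeros on a compact interval. We therefore cannot encode an undecidable set by zeros along one analytic arc. Instead, we use interpolation to make the tail of (11) vanish at the relevant points, and a second coordinate to cancel the remaining finite sum. This is where we need the weights to be computable rationals.

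**Theorem 2 (Undecidability for one system).** There is an SDE (1) satisfying Assumption 1 for which
$$
\{\boldsymbol x\in\mathcal D\cap\mathbb Q^n\mid\mathbb P_{\rm RA}(\boldsymbol x)\ge\tfrac12\}
$$
is $\Pi_1$-complete, and
$$
\{\boldsymbol x\in\mathcal D\cap\mathbb Q^n\mid\mathbb P_{\rm RA}(\boldsymbol x)>\tfrac12\}
$$
is $\Sigma_1$-complete. In particular, Problem 1 is undecidable for this system with $\epsilon=\frac12$.

*Proof.* Let $\mathcal H$ be a $\Sigma_1$-complete set of positive integers. Let $m_1,m_2,\ldots$ be a computable enumeration of $\mathcal H$ in which every element occurs infinitely often. Apply Theorem 1 with $d=2$ and
$$
p_0=u_2,\qquad p_j=u_1\prod_{\substack{1\le i\le j\\ i\ne m_j}}(i^2u_1^2-1)^2\quad(j\ge1).
$$
For a positive integer $m$ and $j\ge1$, we have $p_j(1/m)\ge0$. When $j\ge m$, this value is positive exactly when $m_j=m$.

Define the computable rational point
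$$
\boldsymbol u^{(m)}=\Big(\frac1m,\ -\frac1{\lambda_0}\sum_{1\le j<m}\lambda_jp_j(1/m)\Big).
$$
The function $f=\sum_{j\ge1}\lambda_jp_j$ of $u_1$ is continuous, with $f(0)=0$. Since $|u_2^{(m)}|\le f(1/m)/\lambda_0$, we have $\boldsymbol u^{(m)}\in[-1,1]^2$ for all but finitely many $m$. For these $m$, compute rational states $\boldsymbol x_m^\pm\in\mathcal S_{\pm\boldsymbol u^{(m)}}$.

Every $p_j$ is odd, so (11) gives
$$
\mathbb P_{\rm RA}(\boldsymbol x_m^\pm)=\frac12\pm\sum_{j\ge m}\lambda_jp_j(1/m).
$$
The sum is positive if $m\in\mathcal H$ and zero otherwise. Hence
$$
m\in\mathcal H\iff\mathbb P_{\rm RA}(\boldsymbol x_m^+)>\tfrac12\iff\mathbb P_{\rm RA}(\boldsymbol x_m^-)<\tfrac12 .
$$
A finite table handles the exceptional values of $m$, so both hardness claims follow.

Finally, $\mathbb P_{\rm RA}$ can be approximated to any accuracy. The rational states with $\mathbb P_{\rm RA}>\frac12$ therefore form an r.e. set, and so do those with $\mathbb P_{\rm RA}<\frac12$. ∎

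### B. Limits of Completeness

We first show that a solution of (3) always certifies a positive margin, whose size is controlled by the discount factor.

**Lemma 6.** Suppose that Assumption 1 holds and $\epsilon=\frac12$. There is a rational $c_0>0$, depending only on the system, such that every solution of (3) with $\|\boldsymbol x_0\|=1$ satisfies
$$
\mathbb P_{\rm RA}(\boldsymbol x_0)\ge\tfrac12+c_0\min\{\alpha,1\}.
$$

*Proof.* Put $\tilde v=(\alpha v+\beta)/(\alpha+\beta)$. By (3), we have $\mathcal L\tilde v\ge\alpha\tilde v$ in $\mathcal D$, with $\tilde v\le1$ on $\partial\mathcal X_r$ and $\tilde v\le0$ on $\partial\mathcal X$. Itô's formula gives
$$
v_\alpha(\boldsymbol x_0)\ge\tilde v(\boldsymbol x_0)\ge\tfrac12 .
$$
For $t\ge0$, concavity and monotonicity in $\alpha$ give $1-e^{-\alpha t}\ge\min\{\alpha,1\}(1-e^{-t})$. Hence
$$
\mathbb P_{\rm RA}-v_\alpha\ge\min\{\alpha,1\}(\mathbb P_{\rm RA}-v_1)\ge\min\{\alpha,1\}(v_{1/2}-v_1).
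$$
The function $v_{1/2}-v_1$ is continuous on the unit sphere. It is positive there, because $\tau_r>0$ almost surely and $\mathbb P_{\rm RA}>0$ by the strong maximum principle. Take a positive rational $c_0$ below its minimum. ∎

**Theorem 3.** For the system of Theorem 2, with $\epsilon=\frac12$ and rational initial states, the following hold.

1. No certificate scheme is both sufficient and necessary. Every sufficient scheme fails to certify infinitely many states that satisfy the specification.
2. It is undecidable whether (3) has a solution. It is also undecidable whether the SOS program of [1] is feasible for some degree and some $\alpha>0$.
3. There is no computable function $D$ such that, whenever (3) is feasible at $\boldsymbol x_0$, it has a solution with $\deg v\le D(\boldsymbol x_0)$.
4. There is no computable positive rational-valued function $\alpha_*$ such that, whenever (3) is feasible at $\boldsymbol x_0$, it has a solution with $\alpha\ge\alpha_*(\boldsymbol x_0)$.

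*Proof.* The states certified by a scheme form an r.e. set. If a sufficient scheme missed only finitely many valid states, the $\Pi_1$-complete set of Theorem 2 would be r.e., which is impossible. This proves assertion 1.

For the other assertions, consider rational states on the unit sphere. By Proposition 1 and Lemma 6, both feasibility questions are equivalent there to $\mathbb P_{\rm RA}(\boldsymbol x_0)>\frac12$. This inequality is already undecidable on the states $\boldsymbol x_m^+$, which proves assertion 2.

For a given degree, the existence of $(v,\alpha,\beta)$ satisfying (3) is a first-order sentence over the reals. It is decidable by Tarski's theorem [19]. A computable degree bound would therefore contradict assertion 2.

Finally, suppose that $\alpha_*$ existed. By Proposition 1 and Lemma 6, every rational state on the unit sphere would satisfy
$$
\mathbb P_{\rm RA}(\boldsymbol x_0)\le\tfrac12\qquad\text{or}\qquad\mathbb P_{\rm RA}(\boldsymbol x_0)\ge\tfrac12+c_0\min\{\alpha_*(\boldsymbol x_0),1\}.
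$$
An approximation to within one third of this gap would distinguish the two cases, again a contradiction. ∎

**Remark 2.** Theorem 3 shows that the converse theorem of [1] is sharp in two respects. Its strictness hypothesis cannot be removed by any checkable enlargement of the class of certificates. Its finite degree cannot be bounded computably from the data alone. This does not exclude degree bounds that depend on a known margin.

## V. Illustrative Examples

**Example 1 (A true but unprovable specification).** Consider the program that searches for a contradiction in ZFC. The reduction in Theorem 2 assigns to it a rational initial state $\boldsymbol x_0$ of the fixed system. The inequality $\mathbb P_{\rm RA}(\boldsymbol x_0)\ge\frac12$ holds if and only if ZFC is consistent, and the proof of this equivalence takes place in ZFC. If ZFC is consistent, the specification is therefore satisfied, but by Gödel's second incompleteness theorem it has no proof in ZFC.

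**Example 2 (A transcendental probability with rational values).** Let $r_1,r_2,\ldots$ be a computable enumeration of $\mathbb Q\cap[-1,1]$ without repetition. Put $D_0=1$ and $D_{j+1}=2^{D_j}$. Let $p_j$ be $\prod_{i\le D_j}(u-r_i)$ with its denominators cleared. Theorem 1 gives a system whose reach-avoid probability on $\mathcal S_u$ is
$$
f(u)=\tfrac12+\sum_j\lambda_jp_j(u).
$$
At every rational $u$, this sum terminates, so $f(u)$ is rational.

Nevertheless, $f$ is not algebraic. The partial sum $f_j$ through index $j$ has degree $D_j$ and agrees with $f$ at $2^{D_j}$ points. Suppose that $F(u,f(u))=0$ for a nonzero polynomial $F$. Then $F(u,f_j(u))$ has degree at most $D_j\deg F$ and at least $2^{D_j}$ zeros, so it vanishes identically for all large $j$. This is impossible, because the $f_j$ are distinct and $F$ has only finitely many roots in $\mathbb R(u)$.

## VI. Conclusion

We proved that reach-avoid probabilities of uniformly elliptic polynomial SDEs between two concentric spheres realize every computable series of integer polynomials, up to computable positive rational weights. As a consequence, one such system has a reach-avoid set with undecidable membership at rational points. For that system, no checkable condition is both sufficient and necessary, and the barrier hierarchy has no computable bound on its degree or discount factor in terms of the initial state.

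The construction uses state-dependent noise in an essential way and requires many variables. It remains open whether the same conclusions hold for additive noise, and in which dimension undecidability first occurs.

## Appendix

The following lemma collects classical identities in the form needed for Lemma 2.

**Lemma 7.** There are a vector $\boldsymbol F\in\mathbb Q[\boldsymbol\xi][[q]]^8$ and a polynomial map $\boldsymbol G$ over $\mathbb Q$ such that $\boldsymbol F(0)\in\mathbb Q^8$, $q\boldsymbol F'=\boldsymbol G(\boldsymbol F)$, and $F_1=\sum_{a\in\mathbb Z}q^{a^2}\boldsymbol\xi^{[a]}$.

*Proof.* Let
$$
\vartheta(x,y)=\sum_{a\in\mathbb Z}x^{a(a+1)/2}y^{a(a-1)/2},\qquad D=x\partial_x-y\partial_y,\qquad\Theta=x\partial_x+y\partial_y .
$$
Term by term, $\Theta\vartheta=D^2\vartheta$. Put $g_j=D^j\log\vartheta\in\mathbb Q[[x,y]]$. Then
$$
\Theta\vartheta=(g_2+g_1^2)\vartheta,\qquad \Theta g_j=D^j(g_2+g_1^2). \tag{13}
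$$

Let $E_2,E_4,E_6$ be the normalized Eisenstein series in the variable $Q=xy$. They are annihilated by $D$. Ramanujan's equations [20] give
$$
\Theta E_2=\tfrac16(E_2^2-E_4),\qquad\Theta E_4=\tfrac23(E_2E_4-E_6),\qquad\Theta E_6=E_2E_6-E_4^2 . \tag{14}
$$

For small nonzero $x$ and $y$, Jacobi's triple product
$$
\vartheta=\prod_{m\ge0}(1+xQ^m)(1+yQ^m)(1-Q^{m+1})
$$
yields
$$
g_2=\sum_{m\in\mathbb Z}\frac{xQ^m}{(1+xQ^m)^2}.
$$
Write $Q=e^{2\pi\mathrm i\tau}$ and $-x=e^{2\pi\mathrm iz}$. The Fourier expansion of the Weierstrass function [21, Theorem I.6.2] then reads
$$
(2\pi\mathrm i)^{-2}\wp(z;\tau)=\tfrac1{12}E_2-g_2 .
$$
Here $D=(2\pi\mathrm i)^{-1}\partial_z$, so the identity $\wp'''=12\wp\wp'$ becomes
$$
g_5=(E_2-12g_2)\,g_3 .
$$

The ring $\mathbb Q[\vartheta,g_1,g_2,g_3,g_4,E_2,E_4,E_6]$ is therefore closed under $D$. By (13) and (14), it is also closed under $\Theta$. Let $\boldsymbol F$ consist of its eight generators evaluated at $(x,y)=(q\xi_1,q\xi_2)$. This substitution turns $\Theta$ into $q\,\partial_q$, which proves the lemma. ∎
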